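# Minimax estimation of the communalities in the elliptical factor copula model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptical copula whose $d\times d$ correlation matrix is the sum of a diagonal matrix and a positive semidefinite matrix $\Theta^*$ of rank $r$. We ask how well the diagonal entries of $\Theta^*$, the communalities, can be estimated from $n$ observations when the factors may be arbitrarily weak. Under a coherence condition, Wegkamp and Zhao obtained a bound of order $\sqrt{d\log d/n}$ for fixed rank and bounded operator norm. We prove that, under the same condition, no estimator recovers even one specified communality at a rate faster than $d^{r/(2r+1)}/\sqrt n$. For fixed rank and bounded operator norm, we attain this rate for all communalities at once, in Euclidean norm and without logarithmic factors. Consistent estimation is therefore possible exactly when $n\gg d^{2r/(2r+1)}$. We also determine the dependence on the coherence up to logarithmic factors.

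## 1. Introduction

### 1.1. Background

Let $X^1,\dots,X^n$ be independent copies of a random vector in $\mathbb R^d$ with continuous marginals and an elliptical copula. The marginals and the characteristic generator are unknown. The copula correlation matrix $\Sigma$ and the Kendall's tau matrix $T$ satisfy $\Sigma=\sin(\frac\pi2T)$ entrywise. In the factor model,
$$\Sigma=\Theta^*+V^*, \tag{1.1}$$
where $\Theta^*$ is positive semidefinite of rank at most $r$, and $V^*$ is diagonal and nonnegative.

Write $h(\Theta)\in\mathbb R^d$ for the diagonal of a matrix $\Theta$. The entries of $h(\Theta^*)$ are the *communalities*: they give the share of each latent coordinate that the factors explain. Since $\Sigma$ has unit diagonal, estimating them is the same as estimating $V^*$, and they must be inferred from the off-diagonal entries.

Let $\gamma_i(\Theta)$ be the $i$th diagonal entry of the orthogonal projector onto the range of $\Theta$. We call $\max_i\gamma_i(\Theta)$ the *coherence* of $\Theta$. Saunderson et al. [12] showed that coherence below $1/2$ allows exact recovery of (1.1) from $\Sigma$. Wegkamp and Zhao [15] treated the statistical problem with a nuclear norm penalized estimator $\widetilde\Theta$. If the coherence is at most $1/9$, their Theorem C.2 gives, at any fixed confidence level,
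$$|h(\widetilde\Theta)-h(\Theta^*)|_1\lesssim r\Big(\sqrt{\frac{\|T\|_2\,d\log d}{n}}+\frac{d\log d}{n}\Big). \tag{1.2}$$
This requires no lower bound on the nonzero eigenvalues of $\Theta^*$.

The logarithm in the underlying operator norm bound was later removed for well-conditioned $\Sigma$ [3, 6]. Much faster rates for individual idiosyncratic variances are known when the factors are pervasive [2] or stand above the noise [5]. The subspace guarantees for heteroskedastic PCA [17] and relaxed minimum trace factor analysis [10] are likewise informative above the noise level. Without such a condition, we know of no result that determines the optimal rate for a communality.

### 1.2. Proposed research

Our goal is to find how far (1.2) can be improved. For fixed $r$, fixed coherence bound and bounded $\|\Theta^*\|_2$, the minimax rates are as follows, each truncated at one.

| Loss | Minimax rate |
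|---|---|
| $\ell_1$ | $\sqrt{d/n}$ |
| one specified coordinate, or $\ell_q$ with $2\le q\le\infty$ | $d^{r/(2r+1)}/\sqrt n$ |

The second line is our main result. The rate is $d^{1/3}/\sqrt n$ for one factor and $d^{2/5}/\sqrt n$ for two, and every further factor changes the exponent.

In Section 2 we give the lower bound. It holds for Gaussian data with known marginals and is explicit in the rank and the coherence. We attach a chain of $r$ weak factors to one coordinate, so that its communality depends on the far end of the chain. We control the information that travels along the chain by the information-percolation method of Abbe and Boix-Adserà [1] and Polyanskiy and Wu [11].

In Section 3 we give a matching rank-based estimator. It fits the entries of the first $2r+1$ powers of a centered correlation matrix.

Two earlier lines of work are close in method. The first concerns explained variance in regression with unknown design covariance. There, Verzelen and Gassiat [14] proved an impossibility result by moment matching, and Kong and Valiant [9] obtained sublinear sample sizes by estimating quadratic forms in powers of the covariance; see also [8]. The second concerns mixtures with $k$ atoms, where the exponent $1/(4k-2)$ appears [7, 16]. Our gain of $d^{-1/(4r+2)}$ over $\sqrt{d/n}$ corresponds to $k=r+1$. Proposition 5.5 below is a matrix relative of the moment comparison in [16], with the added difficulty of an unknown diagonal that does not commute with $\Theta^*$.

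### 1.3. Notation

For vectors, $|x|_q$ is the $\ell_q$ norm, $|x|=|x|_2$, and $e_1,\dots,e_d$ is the standard basis. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The Hadamard product is $\circ$, and $A_o=A-I\circ A$. The functions $\operatorname{sgn}$, $\sin$ and $\cos$ act entrywise.

For $r\ge1$, $0<\gamma<1/2$ and $\kappa\ge1$, let $\mathcal M=\mathcal M(r,\gamma,\kappa)$ be the set of positive semidefinite $d\times d$ matrices $\Theta$ with
$$\operatorname{rank}\Theta\le r,\qquad \max_i\gamma_i(\Theta)\le\gamma,\qquad \|\Theta\|_2\le\kappa,\qquad |h(\Theta)|_\infty\le1 .$$
The correlation matrix associated with $\Theta$ is $I+\Theta_o$.

## 2. Lower bounds for the communalities

### 2.1. Two chains of factors

Assume $d\ge2r/\gamma$ and put $m=\lfloor(d-1)/r\rfloor$. Then $m\ge d/(2r)\ge1/\gamma$, so $m\ge3$. Let $B_0=\{1\}$, and let $B_1,\dots,B_r$ be disjoint subsets of $\{2,\dots,d\}$ of size $m$. Given signs $\xi\in\{-1,1\}^d$, put $g=\gamma/r$ and
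$$w_0=\sqrt g\,\xi_1e_1,\qquad w_j=\frac1{\sqrt m}\sum_{a\in B_j}\xi_ae_a\quad(1\le j\le r),\qquad w_{r+1}=0 .$$
For $0<\theta\le1/48$, define the loadings $L_j=\sqrt\theta\,(w_{j-1}-w_j)$ and the matrices
$$\Theta^0=\sum_{j=1}^rL_jL_j^T,\qquad \Theta^1=\sum_{j=1}^{r+1}L_jL_j^T-\frac{\theta}{r+1}w_0w_0^T. \tag{2.1}$$
Thus $\Theta^1$ has an extra factor at the far end of the chain. The last term, which changes only the $(1,1)$ entry, brings its rank back to $r$.

**Lemma 2.1.** *For every $\xi$, both $\Theta^0$ and $\Theta^1$ belong to $\mathcal M(r,\gamma,1)$, and*
$$[\Theta^0]_{11}-[\Theta^1]_{11}=\frac{\theta\gamma}{r(r+1)} .$$

*Proof.* See Section 4.1. ∎

### 2.2. Main result

Let $\mathbb P_\Theta$ be the law of $n$ independent $N(0,I+\Theta_o)$ vectors.

**Theorem 2.2.** *Let $n,r\ge1$, $0<\gamma<1/2$ and $d\ge2r/\gamma$. Every estimator $\widehat h$ satisfies*
$$\sup_{\Theta\in\mathcal M(r,\gamma,1)}\mathbb P_\Theta\Big\{|\widehat h_1-h_1(\Theta)|\ge\frac{\gamma}{200r^2}\min\Big(1,\sqrt{\frac d{2rn}}\,(1+\gamma^2d)^{-\frac1{4r+2}}\Big)\Big\}\ge\frac38 \tag{2.2}$$
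*and*
$$\sup_{\Theta\in\mathcal M(1,\gamma,1)}\mathbb P_\Theta\Big\{|\widehat h-h(\Theta)|_1\ge\frac1{100}\min\big(1,\sqrt{d/n}\big)\Big\}\ge\frac38. \tag{2.3}$$

*Proof.* See Sections 4.2 and 4.3. ∎

We draw three consequences. First, for fixed $r$ and $\gamma$, such as $\gamma=1/9$, the bound in (2.2) has order $\min(1,d^{r/(2r+1)}/\sqrt n)$.

Second, for fixed $r$, $n\ge d$ and $\gamma\ge d^{-1/2}$, it has order $(\gamma^2d)^{r/(2r+1)}/\sqrt n$. A uniform parametric rate therefore requires $\gamma=O(d^{-1/2})$, far less coherence than identifiability permits.

Third, the classes increase with $r$. For fixed $\gamma$, large $d$, $n\ge d$ and $r\ge\log d$, a single communality has error at least of order $\sqrt{d/n}/\log^{5/2}d$. So no bound that is uniform in the rank can improve the power of $d$ in $\sqrt{d/n}$.

The exponent has a simple heuristic explanation. A closed walk from coordinate 1 needs $2r+1$ steps to reach the end of the chain, use the extra factor and return. Such walks carry a signal of order $\theta^{2r+1}$, while their sampling error has order $d^r/n^{r+1/2}$.

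## 3. Estimating the communalities at the optimal rate

Fix $r$, $\kappa$, $\bar\gamma<1/2$ and $\alpha\in(0,1)$, and let $\gamma\le\bar\gamma$. From now on, the constants $C,C_0,C_1,C_2,d_0$ depend only on $(r,\kappa,\bar\gamma,\alpha)$, and $C$ may change from line to line. Put
$$\mu=\sqrt{d/n},\qquad \epsilon=d^{-1/(4r+2)},\qquad \delta=C_1(\log d)^{r+1/2}d^{-1/2}.$$
The target rate is $\epsilon\mu$.

### 3.1. Construction of the estimator

The vectors $S^l=\operatorname{sgn}(X^{2l-1}-X^{2l})$ are independent and depend only on the ranks. A *batch* of $N$ of them gives the plug-in estimator
$$\widehat\Sigma=\sin\Big(\frac\pi{2N}\sum_{l\text{ in the batch}}S^l(S^l)^T\Big). \tag{3.1}$$
We split the sign vectors into three parts of size $\lfloor n/6\rfloor$. Remainders are discarded in every split.

1. *Centering.* If $n\ge d$, let $\bar\Sigma$ be (3.1) computed from the first part. Otherwise let $\bar\Sigma=I$. Set
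$$\mathcal C_0=\{\Theta\in\mathcal M:\|I+\Theta_o-\bar\Sigma\|_2\le C_0\mu\}.$$
Let $\bar\Theta=0$ if $\mathcal C_0$ is empty or has an element of operator norm at most $\mu$. Otherwise let $\bar\Theta$ be any element of $\mathcal C_0$. Define $A(\Theta)=(\Theta-\bar\Theta)_o$. Each later batch estimates $A(\Theta^*)$ by $\widehat A=\widehat\Sigma-I-\bar\Theta_o$.

2. *Powers.* Let $\mathcal D$ consist of $e_1,\dots,e_d$ and an orthonormal basis of the range of $\bar\Theta$. Split the second part into $K=2\lceil12\log d\rceil+1$ groups, each made of $2r+1$ batches of a common size. For $a,b\in\mathcal D$ and $1\le k\le2r+1$, let $\widehat M_k(a,b)$ be the median over the groups of $a^T\widehat A_1\cdots\widehat A_kb$.

3. *The highest power.* Let $J=\{i:\widehat M_2(e_i,e_i)\ge\epsilon^2\mu^2/4\}$. Split the third part into $2r+1$ equal batches, and form $\widehat W=\widehat A_1\cdots\widehat A_{2r+1}$ from them.

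4. *Fitting.* Let $\mathcal C$ be the set of $\Theta\in\mathcal C_0$ such that
$$|a^TA(\Theta)^kb-\widehat M_k(a,b)|\le\delta\mu^k\qquad(a,b\in\mathcal D,\ 1\le k\le2r+1), \tag{3.2}$$
$$|[A(\Theta)^{2r+1}-\widehat W]_{ii}|\le C_2\sqrt{|J|/d}\;\mu^{2r+1}\qquad(i\in J). \tag{3.3}$$
Set $\widehat h=h(\widehat\Theta)$ for any $\widehat\Theta\in\mathcal C$, and $\widehat h=0$ if $\mathcal C$ is empty.

The sets are compact, so the choices can be made measurably. The only purpose of Step 3 is to avoid a logarithmic factor.

### 3.2. Analysis of the estimator: Main result

**Theorem 3.1.** *There are constants $C_0,C_1,C_2,C,d_0$ with the following property. Let $d\ge d_0$, $n\ge\sqrt d$ and $\Theta^*\in\mathcal M(r,\gamma,\kappa)$, with any generator and any continuous marginals. Then, with probability at least $1-\alpha$,*
$$|\widehat h-h(\Theta^*)|_2\le C\,\frac{d^{r/(2r+1)}}{\sqrt n}, \tag{3.4}$$
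$$|\widehat h-h(\Theta^*)|_\infty\le C\big\{(\gamma^2d)^{r/(2r+1)}+(\log d)^r\big\}\sqrt{\frac{\log d}n}, \tag{3.5}$$
$$|\widehat h-h(\Theta^*)|_1\le C\sqrt{d/n}. \tag{3.6}$$

*Proof.* See Section 5. ∎

*Remark.* The rank need not be known. Let $\mathcal C^{(s)}$ be the set $\mathcal C$ built for rank $s$. Take the least $s$ for which $\mathcal C^{(s)}\cap\dots\cap\mathcal C^{(r)}$ is nonempty, and choose $\widehat\Theta$ in this intersection. The proof shows that the set $h(\mathcal C^{(s)})$ always has the diameters in (3.4)–(3.6) for rank $s$. It also shows that $\Theta^*\in\mathcal C^{(s)}$ with probability at least $1-\alpha$ when $s\ge\operatorname{rank}\Theta^*$. Hence the bounds for rank $\max(1,\operatorname{rank}\Theta^*)$ hold with probability at least $1-r\alpha$.

Let $\mathcal R_q$ be the infimum of all $\eta$ for which some estimator has $\ell_q$ error below $\eta$ with probability at least $3/4$, uniformly over $\mathcal M(r,\gamma,\kappa)$, the generator and the marginals.

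**Corollary 3.2.** *Fix $r\ge1$, $0<\gamma<1/2$ and $\kappa\ge1$. For all sufficiently large $d$ and all $n\ge1$,*
$$\mathcal R_q\asymp\min\Big(1,\frac{d^{r/(2r+1)}}{\sqrt n}\Big)\quad(2\le q\le\infty),\qquad \mathcal R_1\asymp\min\Big(1,\sqrt{\frac dn}\Big).$$

*Proof.* Combine Theorems 2.2 and 3.1. When a minimum equals one, which includes the case $n<\sqrt d$, use $\widehat h=0$ and $|h(\Theta^*)|_1\le r\kappa$. ∎

For fixed rank and bounded norm, then, only the logarithm can be removed from (1.2) in its own loss. In Euclidean or entrywise loss, the further gain is exactly $d^{-1/(4r+2)}$. In the range $d^{2r/(2r+1)}\ll n\ll d$, all communalities can be estimated consistently, although (1.2) is uninformative. For $n\ge d$ and $\gamma\ge d^{-1/2}$, the bounds (2.2) and (3.5) also agree in their dependence on $\gamma$, up to logarithmic factors.

The upper bound has limits that the lower bound does not share. It treats $r$ and $\kappa$ as constants, so it does not cover pervasive factors. The fitting problem is not convex, and we make no claim about its computational cost. We have not determined $\mathcal R_q$ for $1<q<2$.

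## 4. Proofs for Section 2

### 4.1. Proof of Lemma 2.1

For $x\in\mathbb R^d$ put $y_j=w_j^Tx$, so that $y_{r+1}=0$. Then
$$x^T\Theta^0x=\theta\sum_{j=1}^r(y_{j-1}-y_j)^2,\qquad x^T\Theta^1x=\theta\sum_{j=1}^{r+1}(y_{j-1}-y_j)^2-\frac{\theta y_0^2}{r+1}.$$
The second form is nonnegative by the Cauchy–Schwarz inequality. Both forms are at most $4\theta|x|^2\le|x|^2$.

Both ranges lie in the $(r+1)$-dimensional space spanned by $w_0,\dots,w_r$. This gives $\gamma_a\le1/m\le\gamma$ for $a\ne1$. Within this space, each kernel is the line through
$$\nu=w_0/g+\sum_{j=1}^r\nu_jw_j,$$
where $\nu_j=1$ for $\Theta^0$ and $\nu_j=1-j/(r+1)$ for $\Theta^1$. So both ranks equal $r$, and
$$\gamma_1=1-\frac{1/g}{1/g+\sum_j\nu_j^2}\le gr=\gamma .$$
The formula for the $(1,1)$ entries follows from (2.1). ∎

### 4.2. Information along the chain

We need the following form of the information-percolation bound of [1, 11]. A short proof is included in the Appendix.

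**Lemma 4.1.** *Put independent uniform signs $\sigma_v$ on the vertices of a finite graph. On each edge $e=\{u,v\}$ observe $Y_e=c_e\sigma_u\sigma_v+\varepsilon_e$, where $c_e$ is a constant and the $\varepsilon_e$ are independent standard normal variables, independent of the signs. For distinct vertices $a,b$,*
$$\mathbb E\big[\mathbb E[\sigma_a\sigma_b\mid Y]^2\big]\le\sum_{\mathsf p}\prod_{e\in\mathsf p}2c_e^2,$$
*where the sum runs over self-avoiding paths from $a$ to $b$.*

Draw $\xi$ uniformly, and set
$$\theta=\frac1{48}\min\Big(1,\sqrt{\frac mn}\,(1+\gamma^2d)^{-\frac1{4r+2}}\Big),\qquad \beta=\frac{384\,n\theta^2}m .$$
Then $3\beta\le\frac12(1+\gamma^2d)^{-1/(2r+1)}$, and therefore
$$\beta\le1/6,\qquad mg^2(3\beta)^{2r+1}\le1. \tag{4.1}$$

We introduce a richer experiment in which each factor is observed separately. Let $B_{r+1}=\emptyset$. For $1\le j\le r+1$, $1\le t\le n$ and $a\in B_{j-1}\cup B_j$, observe
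$$Y^{j,t}_a=f_{jt}[L_j]_a+\tfrac12\varepsilon_{jta}, \tag{4.2}$$
where all $f_{jt}$ and $\varepsilon_{jta}$ are independent standard normal variables, independent of $\xi$. Let $\mathbb Q_1$ be the law of these observations.

**Lemma 4.2.** *Let $\mathcal G$ be generated by any subset of the observations (4.2). For distinct $a,b\in B_r$,*
$$\mathbb E\big[\mathbb E[\xi_a\xi_b\mid\mathcal G]^2\big]\le\frac{2\beta}m+g^2(3\beta)^{2r}.$$

*Proof.* By Jensen's inequality, we may enlarge $\mathcal G$ to include all observations and all magnitudes $|f_{jt}|$.

Conditionally on the magnitudes, Lemma 4.1 applies to the variables $2Y^{j,t}_u$ on a bipartite graph. One side consists of the coordinates $u$, with signs $\xi_u$. The other consists of the pairs $(j,t)$, with signs $\operatorname{sgn}f_{jt}$. The edge between $u$ and $(j,t)$ has
$$2c_e^2=8\theta f_{jt}^2p_u,\qquad\text{where } p_1=g \text{ and } p_u=1/m\text{ for }u\ne1.$$

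A self-avoiding path visits distinct coordinates $a=u_0,u_1,\dots,u_k=b$, separated by distinct pairs. Consecutive coordinates lie in the same block or in adjacent blocks, and there are at most $2n$ choices for the pair between them. The magnitudes at distinct pairs are independent, and $\mathbb Ef_{jt}^4=3$. So the expected total weight of the paths with a given sequence of coordinates is at most
$$\prod_{l=1}^k\big(2n\cdot3\cdot64\,\theta^2p_{u_{l-1}}p_{u_l}\big)=\frac{(\beta m)^k}{m^2}\prod_{l=1}^{k-1}p_{u_l}^2 .$$

The sum of $p_u^2$ over a block is $1/m$, except that it is $g^2$ for $B_0$. There are at most $3^{k-1}$ sequences of blocks. The paths that avoid coordinate 1 therefore contribute at most
$$\sum_{k\ge1}3^{k-1}\beta^k/m\le2\beta/m.$$
Every other path visits coordinate 1 exactly once and has $k\ge2r$. These paths contribute at most
$$\sum_{k\ge2r}3^{k-1}\beta^kg^2\le g^2(3\beta)^{2r}. \qquad ∎$$

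### 4.3. Proof of Theorem 2.2

Put $s^2=1/4+\theta/m$. Define $\mathbb Q_0$ in the same way as $\mathbb Q_1$, except that the vectors $Y^{r+1,t}\in\mathbb R^{B_r}$ are independent $N(0,s^2I)$ vectors, independent of everything else.

*Reduction to the richer experiment.* Extend each $Y^{j,t}$ by zeros and form $\sum_jY^{j,t}$. Given $\xi$, these sums are independent centered Gaussian vectors. Their covariance has off-diagonal part $\Theta^0_o$ in the first experiment and $\Theta^1_o$ in the second. Their coordinate variances are the same in both experiments, do not depend on $\xi$, and are at most $1/2+2\theta<1$.

Add independent Gaussian noise to raise each variance to one. This single randomization maps $\mathbb Q_0$ to $\mathbb E_\xi\mathbb P_{\Theta^0}$ and $\mathbb Q_1$ to $\mathbb E_\xi\mathbb P_{\Theta^1}$. It thus suffices to compare $\mathbb Q_0$ and $\mathbb Q_1$.

*One observation of the extra factor.* Given $\xi$, the vector $Y^{r+1,t}/s$ in (4.2) has law $N(0,I+\theta'H)$, where
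$$H=w_rw_r^T-I/m\quad\text{on }\mathbb R^{B_r},\qquad \theta'=\theta/s^2\le4\theta.$$
Let $H'$ and $w'_r$ correspond to a second sign vector, and put $\rho=w_r^Tw_r'$. Then $\operatorname{tr}(HH')=\rho^2-1/m$. Since $\|H\|_2\le1$, $H^2\preceq w_rw_r^T+I/m^2$ and $m\ge3$, we have for $k\ge2$
$$|\operatorname{tr}((HH')^k)|\le\|HH'\|_F^2=\operatorname{tr}(H^2H'^2)\le\rho^2+1/m .$$
Write $\varphi_M$ for the $N(0,M)$ density. A Gaussian integral and the series for $\log\det$ give
$$\int\frac{\varphi_{I+\theta'H}\,\varphi_{I+\theta'H'}}{\varphi_I}=\det(I-\theta'^2HH')^{-1/2}\le e^{\theta'^2(\rho^2+1/m)}\le1+32\theta^2\Big(\rho^2+\frac1m\Big). \tag{4.3}$$

*The chain rule.* Let $\mathcal G_t$ be generated by all observations with $j\le r$ and by $Y^{r+1,1},\dots,Y^{r+1,t-1}$. Under $\mathbb Q_1$, the conditional law of $Y^{r+1,t}/s$ given $\mathcal G_t$ is the posterior mixture of the laws $N(0,I+\theta'H)$.

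By (4.3), its expected $\chi^2$ divergence from $N(0,I)$ is at most $32\theta^2(\mathbb E\rho^2+1/m)$, where $\rho$ is now computed from two independent posterior draws. Lemma 4.2 gives
$$\mathbb E\rho^2=\frac1{m^2}\sum_{a,b\in B_r}\mathbb E\big[\mathbb E[\xi_a\xi_b\mid\mathcal G_t]^2\big]\le\frac2m+g^2(3\beta)^{2r}.$$
The observations with $j\le r$ have the same law in both experiments, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence. The chain rule and (4.1) yield
$$\mathrm{KL}(\mathbb Q_1\,\|\,\mathbb Q_0)\le32n\theta^2\Big(\frac3m+g^2(3\beta)^{2r}\Big)=\frac\beta4+\frac{mg^2(3\beta)^{2r+1}}{36}<\frac18 .$$

*Conclusion.* By Pinsker's inequality, the two mixtures are within total variation distance $1/4$. Every test between them therefore errs with probability at least $3/8$ under one of them.

The values $[\Theta^0]_{11}$ and $[\Theta^1]_{11}$ do not depend on $\xi$. By Lemma 2.1, half their distance is at least $\theta\gamma/(4r^2)$. Applying the testing bound to the rule that selects the value nearer to $\widehat h_1$ proves (2.2).

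For (2.3), keep only the last factor, and let its block consist of all $m=d$ coordinates. With $\theta=\frac1{48}\min(1,\sqrt{d/n})$, we then compare $0$ with $\theta w_rw_r^T$. The same calculation, without the terms containing $g$, bounds the divergence by $\beta/4\le1/24$. The two diagonals do not depend on $\xi$ and have $\ell_1$ distance $\theta$. This proves (2.3). ∎

## 5. Proof of Theorem 3.1

We show that $\mathcal C$ contains $\Theta^*$ with high probability, and then that $h(\mathcal C)$ always has small diameter. Once the other constants are fixed, we take $d_0$ large enough that all batches are nonempty and
$$\delta\le\epsilon^{2r}/8. \tag{5.1}$$

### 5.1. Preliminaries

**Lemma 5.1.** *Let $\Theta^*\in\mathcal M$, and let $\widehat\Sigma$ be given by (3.1) with batch size $N\ge1$. For all unit vectors $a,b$,*
$$\mathbb E\big[(a^T(\widehat\Sigma-\Sigma)b)^2\big]\le C/N .$$
*If $N\ge d/12$, then also $\|\widehat\Sigma-\Sigma\|_2\le C\sqrt{d/N}$ with probability at least $1-2e^{-d}$.*

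*Proof.* See the Appendix. ∎

**Lemma 5.2.** *Let $P$ be an orthogonal projector with $\gamma_i=[P]_{ii}\le1/2$, let $I-P\preceq M\preceq I$, and put $x=Me_i$. If $D$ is diagonal and $x^TDx\le\eta$ for some $\eta\ge0$, then*
$$[D]_{ii}\le\frac{\gamma_i}{1-\gamma_i}\|D\|_\infty+4\eta .$$

*Proof.* We have $x_i\ge1-\gamma_i\ge1/2$ and $|x|^2=[M^2]_{ii}\le x_i$. Hence $x_i^2[D]_{ii}\le\eta+(x_i-x_i^2)\|D\|_\infty$. Now divide by $x_i^2$. ∎

**Lemma 5.3.** *For all $\Theta,\Theta'\in\mathcal C_0$,*
$$|h(\Theta)-h(\Theta')|_1\le C\mu,\qquad \|\Theta-\bar\Theta\|_2\le C\min(\mu,\|\Theta\|_2).$$

*Proof.* Let $D=I\circ(\Theta-\Theta')$, let $P$ project onto the range of $\Theta$, and take $x=(I-P)e_i$. Then
$$0\le x^T(\Theta'-\Theta)x=x^T(\Theta'_o-\Theta_o)x-x^TDx,$$
so $x^TDx\le2C_0\mu$. Apply Lemma 5.2, and repeat with $\Theta$ and $\Theta'$ exchanged. Since $\bar\gamma/(1-\bar\gamma)<1$, we obtain $\|D\|_\infty\le C\mu$.

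It follows that $\|\Theta-\Theta'\|_2\le C\mu$ and $\|D\|_1\le\|\Theta-\Theta'\|_*\le2rC\mu$.

If $\bar\Theta=0$, some element of $\mathcal C_0$ has norm at most $\mu$, so $\|\Theta-\bar\Theta\|_2=\|\Theta\|_2\le C\mu$. Otherwise $\bar\Theta\in\mathcal C_0$ and $\|\Theta\|_2>\mu$. The second claim holds in both cases. ∎

### 5.2. The true matrix is feasible

**Proposition 5.4.** *For suitable $C_0,C_1,C_2,d_0$, we have $\mathbb P\{\Theta^*\in\mathcal C\}\ge1-\alpha$.*

*Proof.* If $n<d$, then $\|\Theta^*_o\|_2\le\kappa\mu$. If $n\ge d$, Lemma 5.1 applies to $\bar\Sigma$. So for large $C_0$ we have $\Theta^*\in\mathcal C_0$ with probability at least $1-2e^{-d}$. Condition on a first part for which this holds. Then $A=A(\Theta^*)$ satisfies $\|A\|_2\le C\mu$ by Lemma 5.3.

Let $\widehat A_l=A+E_l$ come from independent batches of size $N\le n$. Summing the first bound of Lemma 5.1 over $a=e_1,\dots,e_d$ shows that $\mathbb E|\widehat A_ly|^2\le C(d/N)|y|^2$ for fixed $y$. We use the identity
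$$\widehat A_1\cdots\widehat A_k-A^k=\sum_{l=1}^kA^{l-1}E_l\widehat A_{l+1}\cdots\widehat A_k .$$
In the $l$th term, condition on the later batches and apply Lemma 5.1 to $E_l$. For unit vectors $a,b$ and $k\le2r+1$, this gives
$$\mathbb E\big[(a^T(\widehat A_1\cdots\widehat A_k-A^k)b)^2\big]\le\frac Cd\Big(\frac dN\Big)^k. \tag{5.2}$$

In Step 2 we have $N\ge n/(C\log d)$. For large $C_1$, Chebyshev's inequality shows that a given group misses $a^TA^kb$ by more than $\delta\mu^k$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le d^{-3}$. There are at most $(2r+1)(d+r)^2$ constraints in (3.2), so they all hold with probability at least $1-C/d$.

In Step 3 we have $N\ge n/C$, and $J$ is determined by the first two parts. Sum (5.2) over $a=b=e_i$ with $i\in J$, and apply Markov's inequality. For large $C_2$, (3.3) fails with probability at most $\alpha/2$. Taking $d_0$ large completes the proof. ∎

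### 5.3. Comparison of two feasible matrices

The rest of the argument is deterministic. Fix $\Theta,\Theta'\in\mathcal C$. **From here on, we divide $\Theta$, $\Theta'$ and $\bar\Theta$ by $\mu$**, and keep the same symbols. Put
$$A=(\Theta-\bar\Theta)_o,\quad A'=(\Theta'-\bar\Theta)_o,\quad \bar D=I\circ(\Theta-\bar\Theta),\quad D=I\circ(\Theta-\Theta').$$
Then
$$\Theta=\bar\Theta+\bar D+A,\qquad \Theta'=\bar\Theta+\bar D-D+A'. \tag{5.3}$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Theta$, and write $\gamma_i=\gamma_i(\Theta)$ and $\varrho=\|\Theta-\bar\Theta\|_2$. Lemma 5.3 gives
$$\varrho\le C\min(1,\lambda_1),\qquad \|\bar D\|_1\le2r\varrho,\qquad \|A\|_2+\|A'\|_2+\|D\|_1\le C. \tag{5.4}$$

For a vector $c$, let $|c|_{\mathcal D}$ be the least value of $\sum_a|c_a|$ over all representations $c=\sum_{a\in\mathcal D}c_aa$. We have $|c|\le|c|_{\mathcal D}\le|c|_1$. On the range of $\bar\Theta$ we also have $|c|_{\mathcal D}\le\sqrt r|c|$. Constraint (3.2) implies
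$$|c^T(A^k-A'^k)c'|\le2\delta\,|c|_{\mathcal D}|c'|_{\mathcal D}\qquad(0\le k\le2r+1). \tag{5.5}$$
In particular, $\Delta_i:=|[A^{2r+1}-A'^{2r+1}]_{ii}|\le2\delta$.

**Proposition 5.5.** *For every $i$ and every $t\in[\delta^{1/r},1]$,*
$$[D]_{ii}\le\frac{\gamma_i}{1-\gamma_i}\|D\|_\infty+4t\gamma_i+Ct^{1-2r}\Big(\delta+\frac{\Delta_i}{\max(t,\lambda_1)}\Big). \tag{5.6}$$

*Proof.* We construct a vector on which the quadratic form of $\Theta$ is small, and transfer it to $\Theta'$ by means of (5.5).

*Step 1: a test vector.* Let $s\le r$ be the number of eigenvalues of $\Theta$ that exceed $t$. Put $x^0=e_i$,
$$x^j=(I-\Theta/\lambda_j)x^{j-1}\quad(1\le j\le s),$$
and $x=x^s$. The polynomial $\prod_{l\le j}(1-\lambda/\lambda_l)$ vanishes at $\lambda_1,\dots,\lambda_j$ and lies in $[0,1]$ at all other eigenvalues. Therefore
$$|x^j|\le1,\qquad |\Theta x^{j-1}|\le\lambda_j,\qquad x^T\Theta x\le t\gamma_i. \tag{5.7}$$
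The polynomial equals one at zero. So $x$ has the form required in Lemma 5.2, with $P$ the projector onto the range of $\Theta$.

*Step 2: expansion in powers of $A$.* By (5.3),
$$x^j=(I-A/\lambda_j)x^{j-1}-z_j,\qquad z_j=(\bar D+\bar\Theta)x^{j-1}/\lambda_j .$$
We have $|\bar Dx^{j-1}|_1\le2r\varrho$ and $|\bar\Theta x^{j-1}|\le\lambda_j+\varrho$. Hence $|z_j|_{\mathcal D}\le C(1+\varrho/\lambda_j)$. By (5.4), this is at most $C$ for $j=1$ and at most $C/t$ for $j\ge2$.

Solving the recursion gives
$$x=\prod_{j\le s}(I-A/\lambda_j)\,e_i-\sum_{j\le s}\ \prod_{j<l\le s}(I-A/\lambda_l)\,z_j .$$
The product applied to $z_1$ has at most $r-1$ factors. Those applied to the other $z_j$ have at most $r-2$. Expanding, we find
$$x=\sum_{k=0}^rA^kc_k,\qquad |c_k|_{\mathcal D}\le Ct^{1-r}\ \ (k<r),\qquad c_r=\omega e_i. \tag{5.8}$$
Here $\omega=0$ if $s<r$, and $|\omega|=1/(\lambda_1\cdots\lambda_r)$ if $s=r$. In both cases,
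$$\omega^2\le t^{1-2r}/\max(t,\lambda_1)\le t^{-2r}.$$

*Step 3: transfer to $\Theta'$.* Let $\tilde x=\sum_kA'^kc_k$ and $\zeta=\delta t^{-r}\le1$. From (5.5) and (5.8),
$$|a^T(\tilde x-x)|+|a^T(A'\tilde x-Ax)|\le C\zeta\qquad(a\in\mathcal D), \tag{5.9}$$
$$|\tilde x^TA'\tilde x-x^TAx|\le\omega^2\Delta_i+C\delta t^{1-2r}. \tag{5.10}$$
For (5.10), write the difference as $\sum_{k,l}c_k^T(A'^{k+l+1}-A^{k+l+1})c_l$ and separate the term $k=l=r$.

The matrix $\bar\Theta$ may be large after rescaling, so we correct $\tilde x$ on its range. Let $y$ be the orthogonal projection of $x-\tilde x$ onto that range, and put $x'=\tilde x+y$. Then
$$x'^T\bar\Theta x'=x^T\bar\Theta x.$$
By (5.9), we have $|y|_{\mathcal D}\le C\zeta$, $|x'-x|_\infty\le C\zeta$ and $\max_{a\in\mathcal D}|a^TA'\tilde x|\le C$. Together with (5.4), these give
$$|x'^TA'x'-\tilde x^TA'\tilde x|\le C\zeta,\qquad |x'^T(\bar D-D)x'-x^T(\bar D-D)x|\le C\zeta .$$
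Since $\zeta\le\delta t^{1-2r}$, the decompositions (5.3) and the bound (5.10) now yield
$$0\le x'^T\Theta'x'\le x^T\Theta x-x^TDx+\omega^2\Delta_i+C\delta t^{1-2r}.$$
Inequality (5.6) follows from (5.7) and Lemma 5.2. ∎

### 5.4. The diameter of the feasible set

We claim that, for every $i$,
$$[D]_{ii}\le\frac{\gamma_i}{1-\gamma_i}\|D\|_\infty+C(\epsilon\sqrt{\gamma_i}+\delta). \tag{5.11}$$
Since $[D]_{ii}\le[\Theta]_{ii}$, we may assume $[\Theta]_{ii}>\epsilon\sqrt{\gamma_i}$. In particular, $\gamma_i>0$. We first show that
$$\Delta_i\le C\lambda_1\epsilon^{2r}. \tag{5.12}$$

If $\bar\Theta\ne0$, then $\lambda_1>1$, and (5.12) follows from $\Delta_i\le2\delta$ and (5.1).

If $\bar\Theta=0$, then $A=\Theta_o$. The Cauchy–Schwarz inequality gives $[\Theta]_{ii}^2\le\gamma_i[\Theta^2]_{ii}$, so
$$[A^2]_{ii}=[\Theta^2]_{ii}-[\Theta]_{ii}^2\ge(1/\gamma_i-1)[\Theta]_{ii}^2\ge\epsilon^2/2 .$$
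As $\delta\le\epsilon^2/8$, constraint (3.2) shows that $i\in J$. It also shows that $[A^2]_{jj}\ge\epsilon^2/8$ for every $j\in J$, and hence
$$|J|\le8\|A\|_F^2/\epsilon^2\le8r\lambda_1^2/\epsilon^2.$$
Now (3.3) and $d^{-1/2}=\epsilon^{2r+1}$ give (5.12).

Apply Proposition 5.5 with $t=\min(1,\epsilon/\sqrt{\gamma_i})$. This choice is admissible by (5.1), and $t\gamma_i\le\epsilon\sqrt{\gamma_i}$. If $t=1$, the last term of (5.6) is at most $C\delta$. If $t<1$, then by (5.1) and (5.12) it is at most
$$Ct^{1-2r}\epsilon^{2r}=C\epsilon\gamma_i^{r-1/2}\le C\epsilon\sqrt{\gamma_i}.$$
This proves (5.11).

Exchange $\Theta$ and $\Theta'$, and put $g_i=\max\{\gamma_i(\Theta),\gamma_i(\Theta')\}$. We obtain
$$|[D]_{ii}|\le\frac{g_i}{1-g_i}\|D\|_\infty+C(\epsilon\sqrt{g_i}+\delta).$$
Since $g_i\le\bar\gamma<1/2$, taking the maximum over $i$ gives $\|D\|_\infty\le C\epsilon$. Substituting this back gives $|[D]_{ii}|\le C(\epsilon\sqrt{g_i}+\delta)$. As $\sum_ig_i\le2r$ and $\|D\|_1\le C$,
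$$\|D\|_F^2\le C\epsilon\sum_i\sqrt{g_i}\,|[D]_{ii}|+C\delta\|D\|_1\le C\epsilon\|D\|_F+C\epsilon^2 .$$
Therefore
$$\|D\|_F\le C\epsilon. \tag{5.13}$$

Finally, apply Proposition 5.5 with $t=\min\{1,(\delta/\gamma)^{1/(2r+1)}\}$ and $\Delta_i\le2\delta$. Exchanging the two matrices and taking the maximum as before, we get
$$\|D\|_\infty\le C(t\gamma+\delta t^{-2r})\le C\big(\gamma^{2r/(2r+1)}\delta^{1/(2r+1)}+\delta\big). \tag{5.14}$$

On the event of Proposition 5.4, these bounds apply to the pair $\Theta^*,\widehat\Theta$. Multiplying (5.13) and (5.14) by $\mu$ gives (3.4) and (3.5). Lemma 5.3 gives (3.6). ∎

## Appendix: Auxiliary proofs

**Proof of Lemma 4.1.** We follow the edge replacement argument of [1, 11]. One edge at a time, replace $Y_e$ by an observation that reveals $\sigma_e=\sigma_u\sigma_v$ with probability $p_e=\min(1,2c_e^2)$, independently of everything else, and otherwise reveals nothing. We check that this cannot decrease the quantity to be bounded.

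Condition on the current observations at all other edges. Under this conditional law, let $q=\mathbb P\{\sigma_e=1\}$ and write $\mathbb E[\sigma_a\sigma_b\mid\sigma_e]=b_0+b_1\sigma_e$. For either observation $O$ on the edge $e$,
$$\mathbb E\big[\mathbb E[\sigma_a\sigma_b\mid O]^2\big]=\mathbb E[\sigma_a\sigma_b]^2+b_1^2\operatorname{Var}(\mathbb E[\sigma_e\mid O]).$$
For the new observation, the variance equals $4q(1-q)p_e$. For $Y_e$ it is at most $4q(1-q)$. Writing $\varphi_\pm$ for the $N(\pm c_e,1)$ densities, it also equals
$$4q^2(1-q)^2\int\frac{(\varphi_+-\varphi_-)^2}{q\varphi_++(1-q)\varphi_-}\le4q(1-q)\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}.$$
The last integral is at most $2\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2=4(1-e^{-c_e^2/2})\le2c_e^2$. This proves the comparison.

After all replacements, the conditional mean of $\sigma_a\sigma_b$ is zero unless revealed edges connect $a$ to $b$. Indeed, flipping all signs in the component of $a$ leaves the observations unchanged. A union bound over paths finishes the proof. ∎

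**Proof of Lemma 5.1.** *The sign vector.* The law of $S=\operatorname{sgn}(X^1-X^2)$ depends only on the copula, so we may take $X^1$ elliptical. Then $X^1-X^2$ is centered elliptical with scatter matrix $\Sigma$ and has no atom at zero. By the radial representation [4], $S$ has the law of $\operatorname{sgn}Z$ with $Z\sim N(0,\Sigma)$.

Write $Z=G+(V^*)^{1/2}\varepsilon$, with independent $G\sim N(0,\Theta^*)$ and $\varepsilon\sim N(0,I)$. Given $G$, the coordinates of $S$ are independent. Let $\psi$ be their conditional mean vector. If $[\Theta^*]_{ii}\le1/2$, then $|\psi_i|\le2|G_i|$, and at most $2r\kappa$ indices violate this condition. So
$$|\psi|^2\le2r\kappa+4|G|^2,$$
and $|G|^2$ is stochastically dominated by $\kappa\chi_r^2$.

This has two consequences. First, Hoeffding's inequality for $S-\psi$ shows that $u^TS$ has sub-Gaussian norm at most $C$ for every unit vector $u$. Second, for symmetric $M$ with zero diagonal, expanding around $\psi$ gives
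$$\mathbb E[(S^TMS)^2\mid G]\le(\psi^TM\psi)^2+4|M\psi|^2+2\|M\|_F^2 .$$
The diagonal and antisymmetric parts of a general $M$ contribute only a constant to $S^TMS$. Therefore
$$\operatorname{Var}(S^TMS)\le C\|M\|_F^2\qquad\text{for every }M. \tag{A.1}$$

*Variance.* Let $\phi=\pi/(2N)$. Single out one vector $S$ of the batch, and let $U$ be the sum of the other outer products. The entries of $SS^T$ are $\pm1$, so
$$\widehat\Sigma=\cos\phi\,\sin(\phi U)+\sin\phi\,\cos(\phi U)\circ SS^T .$$
Apply (A.1) with $M=\cos(\phi U)\circ ab^T$. The conditional variance of $a^T\widehat\Sigma b$ given the other vectors is at most $C/N^2$. The Efron–Stein inequality gives $\operatorname{Var}(a^T\widehat\Sigma b)\le C/N$.

*Bias.* For $i\ne j$ we have $\mathbb E[\widehat\Sigma]_{ij}=F([T]_{ij})$, where $F(\tau)=\mathbb E\sin(\phi\sum_{l\le N}\eta_l)$ and the $\eta_l$ are independent signs with mean $\tau$. Then $F(0)=0$ and, uniformly in $\tau$,
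$$F'(\tau)=N\sin\phi\;\mathbb E\cos\Big(\phi\sum_{l<N}\eta_l\Big)=\frac\pi2\cos\frac{\pi\tau}2+O(N^{-1/2}).$$
Hence $|F(\tau)-\sin(\pi\tau/2)|\le C|\tau|/\sqrt N$. The diagonal has no bias, and $|[T]_{ij}|\le|[\Sigma]_{ij}|$. It follows that
$$\|\mathbb E\widehat\Sigma-\Sigma\|_F\le C\|\Theta^*\|_F/\sqrt N\le C/\sqrt N,$$
which proves the first assertion.

*Operator norm.* Let $T'$ be the average of the outer products in the batch. For independent vectors with bounded sub-Gaussian norm, [13, Theorem 5.39 and Remark 5.40] gives $\|T'-T\|_2\le C(\sqrt{d/N}+d/N)$ with probability at least $1-2e^{-d}$. Theorem 2.2 of [15] states that
$$\|\sin(\tfrac\pi2T')-\Sigma\|_2\le\pi\|T'-T\|_2+\tfrac{\pi^2}8\|T'-T\|_2^2 .$$
Together these prove the second assertion. ∎
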